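# Error Bounds and the Levenberg–Marquardt Method for Generic Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local theory of the piecewise Levenberg–Marquardt method assumes an error bound at an unknown solution. We prove such bounds for two classes of games in which nonisolated equilibria survive perturbations of the data. For finite extensive-form games with perfect recall, any number of players and generic payoffs, every $\varepsilon$-equilibrium lies within $O(\varepsilon)$ of a Nash equilibrium. Consequently, the constrained Levenberg–Marquardt method, applied to a smooth reformulation of linear size, converges Q-quadratically from every sufficiently accurate approximate equilibrium. For polynomial games with shared constraints, whose linear objective terms and right-hand sides are independent with bounded densities, the error bound for active selections holds almost surely at all Karush–Kuhn–Tucker points. With high probability, the piecewise method then converges quadratically from every feasible point of a given ball whose residual is below a threshold of polynomial bit length. Examples on open sets of three-player extensive-form games show that there the bound for selections of the "min" reformulation can fail, and the error bound constant can be doubly exponential.

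**Keywords:** constrained equation, nonisolated solution, error bound, Levenberg–Marquardt method, extensive-form game, generalized Nash equilibrium, genericity

## 1. INTRODUCTION

Equilibrium conditions can often be written as

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

where $P\subset\mathbb R^p$ is closed and convex, and $\Phi:\mathbb R^p\to\mathbb R^q$ is a continuous selection of finitely many smooth mappings $\Phi^j$. We write $U$ for the solution set and $U_j=\{u\in P\mid\Phi^j(u)=0\}$. An index $j$ is active at $u$ if $\Phi^j(u)=\Phi(u)$.

At an iterate $u\in P\setminus U$, the piecewise Levenberg–Marquardt (LM) method picks any active $j$ and moves to $u+v$, where $v$ solves

$$\text{minimize}\quad \|\Phi^j(u)+(\Phi^j)'(u)v\|^2+\sigma(u)\|v\|^2\quad\text{subject to}\quad u+v\in P. \tag{1.2}$$

It stays at $u$ if $u\in U$. With a single selection, this is the constrained LM method; see [2].

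Izmailov, Uskov and Yan [17, Theorem 3.1] proved that the method with $\sigma(u)=\|\Phi(u)\|^\theta$, $\theta\in(0,2]$, converges with Q-order $\min\{\theta+1,2\}$ when started near $\bar u\in U$, under the following assumptions. The derivatives of the selections are locally Lipschitz-continuous, and for every $j$ active at $\bar u$ one has $U_j\subset U$ near $\bar u$ and

$$\operatorname{dist}(u,U_j)=O(\|\Phi^j(u)\|)\quad\text{as } u\in P \text{ tends to }\bar u. \tag{1.3}$$

The purpose of (1.3) is to admit nonisolated solutions. The nonsingularity assumption of Newton's method is justified by Sard's theorem: for almost all right-hand sides it holds at every solution. We ask whether error bounds have the same justification in problem classes whose structure forces solutions to be nonisolated. Two standard classes of this kind come from game theory.

The first consists of extensive-form games. Their equilibria form continua because behavior off the equilibrium path is not determined. Harsanyi [13] showed that all equilibria of a generic normal-form game are regular, but the normal form of a game tree is usually not generic. For generic payoffs on a tree, Kreps and Wilson [19] proved that there are finitely many equilibrium outcome distributions; see also [12], and [3] for generic continuity of equilibrium correspondences. These results give no rate at which approximate equilibria approach exact ones. For two players, the sequence form [22] is a linear complementarity problem, and Robinson's theorem [21] gives a local error bound. For three or more players the problem is nonlinear, and we are not aware of a corresponding result.

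Our main result, Theorem 4.1, states that for every finite game tree with perfect recall and generic payoffs,

$$\text{distance to the set of Nash equilibria}\ \le\ \kappa\cdot\text{largest gain from a unilateral deviation}$$

on the whole space of behavior strategy profiles. The same holds for generic zero-sum games, for generic common-payoff games, and for any given game after adding generic action costs. It follows that the LM method, applied to a smooth reformulation, converges quadratically from every sufficiently accurate approximate equilibrium (Theorem 5.1). The choice of reformulation matters: for the usual "min" reformulation, (1.3) fails on an open set of payoffs (Example 5.1).

The second class consists of games with shared constraints. Error bounds and Newton-type methods for them have been studied under rank, complementarity or stability conditions at the solution [7, 10, 11, 16], and their generic structure is described in [8]. For polynomial data with randomly perturbed linear terms and right-hand sides, Theorem 6.1 gives (1.3) at all Karush–Kuhn–Tucker (KKT) points. This qualitative statement is in the spirit of [8]. The main content of the theorem is quantitative: on a given ball, with high probability, polynomially many bits of accuracy in the residual guarantee both a nearby solution and immediate quadratic convergence.

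For unperturbed games, exponentially many bits may be needed to locate an equilibrium [9]. Example 5.2 shows that in game trees this remains so under perturbation. None of our results concerns the cost of finding a first approximate equilibrium.

Norms and distances are Euclidean, $B(u,r)$ is a closed ball, and the distance to the empty set is $+\infty$. A property holds for *generic* points of an affine space if it holds outside the zero set of a nonzero polynomial. We use standard facts on semialgebraic sets and their dimension [4]. In particular, a semialgebraic set of measure zero lies in such a zero set.

Sections 2 and 3 provide two tools, a semilocal convergence statement and a stability estimate for semialgebraic families. Section 4 proves the error bound for game trees. Section 5 derives convergence of the method and gives the two examples. Section 6 treats shared constraints.

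## 2. SEMILOCAL CONVERGENCE FRAMEWORK

From now on, $\sigma(u)=\|\Phi(u)\|^2$ unless stated otherwise. The next lemma is the standard argument of [11, 23] with its constants made explicit.

**Lemma 2.1:**
*Let $u^0\in P$ and $K\ge1$. Assume that for every $j$:*

*(i) $(\Phi^j)'$ is $K$-Lipschitz on $B(u^0,1)$;*

*(ii) $\|\Phi(u)\|\le\|\Phi^j(u)\|$ for all $u\in P$;*

*(iii) $\operatorname{dist}(u,U_j)\le K\|\Phi^j(u)\|$ for all $u\in P\cap B(u^0,1)$ with $\|\Phi^j(u)\|\le1/K$.*

*If $\|\Phi(u^0)\|\le1/(8K^7)$, then the iterates of (1.2) converge Q-quadratically to some $u^*\in U$, and*

$$\|u^k-u^*\|\le4K^3\|\Phi(u^k)\|\le2^{-2^k}\quad\text{for all }k\ge0. \tag{2.4}$$

*Proof*

Let $u\in P\cap B(u^0,1/2)$ satisfy $0<r=\|\Phi(u)\|\le1/(8K^7)$, and let $j$ be the active index used at $u$. By (iii), there is $\widehat u\in U_j$ with $\|\widehat u-u\|\le Kr\le1/8$. Comparing the solution $v$ of (1.2) with $\widehat u-u$ gives

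$$\|\Phi^j(u)+(\Phi^j)'(u)v\|^2+r^2\|v\|^2\le K^6r^4/4+K^2r^4\le4K^6r^4.$$

Hence $\|v\|\le2K^3r\le1/4$, and by (i) and (ii),

$$\|\Phi(u+v)\|\le2K^3r^2+K\|v\|^2/2\le4K^7r^2\le r/2.$$

Put $r_k=\|\Phi(u^k)\|$. By induction, the total length of the steps is at most $4K^3r_0\le1/2$, these estimates hold at every iteration, and $4K^7r_k\le2^{-2^k}$. Summing the steps gives convergence to some $u^*\in U$, and (2.4).

Applying (ii) with an index active at $u^*$ gives $r_k=O(\|u^k-u^*\|)$. Thus $\|u^{k+1}-u^*\|=O(r_k^2)=O(\|u^k-u^*\|^2)$. □

## 3. SEMIALGEBRAIC FAMILIES: LIPSCHITZ STABILITY

We will obtain error bounds in two steps. First we show that an approximate solution is close to an exact solution of a nearby problem *in the same class*. Then we use Lipschitz stability of the solution set within the class.

This section supplies the second step. Its qualitative part is known [6, 15]. The quantitative part is a Sard-type estimate in the tradition of [24], and its proof borrows the idea of following a point of fastest displacement, as in [5].

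We need the following consequence of quantifier elimination [1, Theorem 14.16]. Single points count as intervals.

**(QE)** *For every $\omega$ there is $c$ with the following property. Suppose a subset of $\mathbb R$ is defined by a first-order formula with real coefficients, having at most $\omega$ quantifier blocks, at most $M\ge2$ variables, and at most $2^M$ polynomials of degree at most $M$. Then it is a union of at most $2^{M^c}$ intervals.*

**Proposition 3.1:**
*Let $\Gamma\subset\mathbb R^k\times[0,1]^n$ be a closed set, defined without quantifiers by at most $2^M$ polynomials of degree at most $M$, where $M\ge k+n\ge2$. Put $S(g)=\{x\mid(g,x)\in\Gamma\}$, and consider the estimate*

$$\min\{1,\operatorname{dist}(x,S(g))\}\le L\|g'-g\|\quad\forall\,(g',x)\in\Gamma. \tag{3.5}$$

*(a) If $g$ has independent components with densities at most $\phi$, and $\delta\in(0,1)$, then (3.5) holds with probability at least $1-\delta$ for $L=2^{M^c}\phi/\delta$, where $c$ is an absolute constant.*

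*(b) For generic $g$, (3.5) holds with some finite $L$.*

*Proof*

The function $\psi(x,g)=\min\{1,\operatorname{dist}(x,S(g))\}$ is semialgebraic and is $1$-Lipschitz in $x$. Define the pseudometric

$$D(g,g')=\max_{x\in[0,1]^n}|\psi(x,g)-\psi(x,g')|.$$

For each of the $2k$ signed coordinate vectors $e$, put

$$\ell_e(g)=\lim_{h\downarrow0}D(g+he,g)/h\in[0,+\infty].$$

The limit exists because the quotient is semialgebraic in $h$.

All subsets of lines considered below are defined from a bounded number of copies of the formula for $\Gamma$, using $O(M)$ variables and a bounded number of quantifier blocks. By (QE), each is a union of at most $Q=2^{M^{O(1)}}$ intervals, whatever the values of its real parameters.

Fix $g$, $e$ and $h>0$, and write $g_\tau=g+\tau e$. Let $x(\tau)$ be the lexicographically least maximizer in the definition of $D(g_{\tau+h},g_\tau)$, and put $F(\tau)=\psi(x(\tau),g_\tau)$. Since $\psi$ is $1$-Lipschitz in $x$,

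$$D(g_{\tau+h},g_\tau)\le|F(\tau+h)-F(\tau)|+\sum_{j=1}^n|x_j(\tau+h)-x_j(\tau)|.$$

Each function $\chi\in\{F,x_1,\dots,x_n\}$ takes values in $[0,1]$. Each of its superlevel sets consists of at most $Q$ intervals, so its symmetric difference with its translate by $h$ has measure at most $2Qh$. Integration over the levels gives

$$\int_{\mathbb R}|\chi(\tau+h)-\chi(\tau)|\,d\tau\le2Qh.$$

By Fatou's lemma,

$$\int_{\mathbb R}\ell_e(g+\tau e)\,d\tau\le2(n+1)Q. \tag{3.6}$$

For $t>0$, let $E_0$ be the set of $g$ such that $\ell_e(g)>t$ for some $e$. Conditioning on all components but one and using (3.6), we obtain

$$\Pr(E_0)\le4k(n+1)Q\phi/t.$$

Put $E_j=E_0+\big([-1/t,1/t]^j\times\{0\}^{k-j}\big)$. A line parallel to the $j$th axis meets $E_{j-1}$ in at most $Q$ intervals. Therefore $\Pr(E_j)\le\Pr(E_{j-1})+2Q\phi/t$. Choosing $t=k(4n+6)Q\phi/\delta$ gives $\Pr(E_k)\le\delta$.

If $g\notin E_k$, then every $\ell_e$ is at most $t$ throughout the cube $g+[-1/t,1/t]^k$. Along any axis-parallel segment of this cube, the $D$-distance from the initial point has all its Dini derivatives in $[-t,t]$, and hence is $t$-Lipschitz. Thus

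$$D(g,g')\le t\sqrt k\,\|g'-g\|$$

for $g'$ in the cube. Outside the cube the same inequality follows from $D\le1$. Since $\psi(x,g')=0$ for $(g',x)\in\Gamma$, this proves (a).

The set of $g$ for which no finite $L$ exists is semialgebraic. Applying (a) to uniform distributions on unit cubes shows that it has measure zero. This proves (b). □

## 4. THE EXTENSIVE-FORM CASE: ERROR BOUND

Fix a finite game tree with terminal nodes $Z$. Every other node belongs to one of the players $1,\dots,N$ or to chance, whose probabilities are fixed and positive. Let $H_i$ be the collection of information sets of player $i$, and let $H=\bigcup_iH_i$. The action sets $A(h)$, $h\in H$, are taken to be disjoint, with union $A$. For $w\in h$ and $a\in A(h)$, the corresponding child of $w$ is $wa$.

We assume *perfect recall*: all nodes of an information set of player $i$ are preceded by the same sequence of actions of that player. In particular, no play meets an information set twice.

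A behavior profile $b$ assigns a probability distribution to each $A(h)$. These profiles form a polytope $\Delta\subset[0,1]^A$. Let $\mathsf p_b(w)$ be the probability of reaching the node $w$. For payoffs $g=(g_i(z))\in\mathbb R^{N\times Z}$, define

$$\pi_i(b)=\sum_{z\in Z}\mathsf p_b(z)g_i(z),\qquad R(b)=\max_i\max_{b_i'}\big(\pi_i(b_i',b_{-i})-\pi_i(b)\big).$$

The inner maximum is attained at a pure strategy, so $R$ is Lipschitz-continuous on $\Delta$. A profile is an $\varepsilon$-equilibrium if $R(b)\le\varepsilon$. The set $E(g)=\{b\in\Delta\mid R(b)=0\}$ of Nash equilibria is compact, and it is nonempty by the theorems of Nash and Kuhn [20].

The proof needs only perturbations that attach bonuses to actions, a device familiar from [18]. Fix vectors $m^1,\dots,m^N\in\mathbb R^N$ with $m^i_i=1$. For $t\in\mathbb R^A$, define $g\oplus t$ by adding $t(a)m^i$ to the payoff vector $g(z)$ for every player $i$ and every action $a$ of that player on the path to $z$.

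Call an affine subspace $\mathcal G\subset\mathbb R^{N\times Z}$ *admissible* if, for some choice of the $m^i$, it is invariant under all these operations. Examples are:

- the space of all payoffs;
- the common-payoff games, with $m^i=(1,\dots,1)$;
- the zero-sum games with $N\ge2$, with the components of each $m^i$ summing to zero;
- the set $\{g^0\oplus t\mid t\in\mathbb R^A\}$ for an arbitrary game $g^0$, with $m^i$ the $i$th coordinate vector.

**Theorem 4.1:**
*Fix a finite game tree with perfect recall and an admissible space $\mathcal G$. For generic $g\in\mathcal G$ there exists $\kappa>0$ such that*

$$\operatorname{dist}(b,E(g))\le\kappa R(b)\quad\forall\,b\in\Delta. \tag{4.7}$$

Proposition 3.1 does not give this directly. A profile can have small $R(b)$ while making large mistakes at rarely visited information sets, and it is then not an equilibrium of any nearby game. We must show that generically these visits can be removed by changing the profile by $O(R(b))$.

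We start with three elementary facts. Let $V_i^b(w)$ be the expected payoff of player $i$ when play starts at $w$ and follows $b$. For $w\in h\in H_i$ and $a\in A(h)$, put

$$D_b(w,a)=V_i^b(wa)-V_i^b(w),\qquad\text{so that}\qquad\sum_{a\in A(h)}b(a)D_b(w,a)=0.$$

First, for $b'=(b_i',b_{-i})$, summing the increments of $V_i^b$ along a play gives

$$\pi_i(b')-\pi_i(b)=\sum_{h\in H_i}\ \sum_{a\in A(h)}b'(a)\sum_{w\in h}\mathsf p_{b'}(w)D_b(w,a). \tag{4.8}$$

Second, switching to the action $a$ at $h$, with no other change, gains

$$\gamma_b(a)=\sum_{w\in h}\mathsf p_b(w)D_b(w,a).$$

Hence $\gamma_b(a)\le R(b)$. Since also $\sum_{a\in A(h)}b(a)\gamma_b(a)=0$, it follows that

$$b(a)\,|\gamma_b(a)|\le R(b)\quad\forall\,a\in A. \tag{4.9}$$

Third, call $t$ *centered at $b$* if $\sum_{a\in A(h)}b(a)t(a)=0$ for every $h$. The expected future bonus is then zero at every node, so $V_i^b(w)$ changes only by the bonuses collected on the path to $w$. Consequently,

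$$\text{if $t$ is centered at $b$, passing from $g$ to $g\oplus t$ adds $t(a)$ to every }D_b(w,a). \tag{4.10}$$

Call an information set *primary for $b$* if $b$ reaches it with positive probability. An *exit of $b$* is an action $a$ at a primary information set with $b(a)=0$. If $\mathsf p_b(w)=0$, then the first edge of probability zero on the path to $w$ is an exit.

**Lemma 4.1:**
*For generic $g\in\mathcal G$, every $\bar b\in E(g)$ and every exit $a$ of $\bar b$, it holds that $b(a)=O(R(b))$ as $b\in\Delta$ tends to $\bar b$.*

*Proof*

We show that a failure of the estimate produces a solution of a system with one more equation than unknowns. The dimension count is of the kind used in [12, 19] for exact equilibria.

Suppose the estimate fails at $\bar b$, and let $X$ be its set of exits. There is a sequence $b^k\to\bar b$ such that

$$\tau_k=\sum_{a\in X}b^k(a)>0,\qquad R(b^k)/\tau_k\to0.$$

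Passing to a subsequence, we may assume that $b^k(a)/\tau_k\to d(a)$ for $a\in X$. Then $d$ is a probability vector on $X$.

For every node $w$ with $\mathsf p_{\bar b}(w)=0$, the limit

$$\nu(w)=\lim_{k\to\infty}\mathsf p_{b^k}(w)/\tau_k$$

exists. It is zero if the path to $w$ contains two or more exits. If the path contains exactly one exit $a$, the limit is $d(a)$ times the product of the other edge probabilities under $\bar b$. Thus $\nu$ is determined by the pair $(\bar b,d)$.

Call an information set *secondary* if it is not primary and contains a node with $\nu(w)>0$. Let $H_+$ consist of the primary and secondary sets. Define weights $\mu=\mathsf p_{\bar b}$ on primary sets and $\mu=\nu$ on secondary sets. Each $h\in H_+$ has positive total weight. Let $A_+$ consist of the actions at sets in $H_+$ with $\bar b(a)>0$, together with the exits having $d(a)>0$.

We claim that

$$\sum_{w\in h}\mu(w)D_{\bar b}(w,a)=0\quad\forall\,h\in H_+,\ a\in A(h)\cap A_+. \tag{4.11}$$

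If $h$ is primary and $\bar b(a)>0$, this is (4.9) at $\bar b$. In the other two cases, write (4.9) at $b^k$, divide by $\tau_k$ and pass to the limit. For an exit, use $b^k(a)/\tau_k\to d(a)>0$. For a secondary set, use $\mathsf p_{b^k}(w)/\tau_k\to\nu(w)$.

Next, (4.11) does not depend on $\bar b$ outside $H_+$. To see this, call a node *live* if $\mathsf p_{\bar b}(w)>0$ or $\nu(w)>0$. Ancestors of live nodes are live, and so are children reached from live nodes by edges of positive probability under $\bar b$. Every live node belonging to a player lies in a set from $H_+$. Changing $\bar b$ outside $H_+$ therefore changes neither $\mathsf p_{\bar b}$, nor $\nu$, nor the values $V_i^{\bar b}$ at live nodes. In each term of (4.11) with $\mu(w)>0$, both $w$ and $wa$ are live. We may thus replace $\bar b$ by the uniform distribution outside $H_+$ and retain (4.11).

Now forget that $\bar b$ came from an equilibrium. Consider all pairs consisting of a profile $\bar b$ and a probability vector $d$ on its exits, with $\bar b$ uniform outside the resulting $H_+$. Classify them into finitely many types by their primary sets, secondary sets, and the supports of $\bar b$ and $d$. For a given type, put

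$$e=|A_+|-|H_+|.$$

A pair of this type is specified by one number for each action in $A_+$. There is one normalization for each set in $H_+$, and one more for $d$. These pairs therefore form a semialgebraic set of dimension at most $e-1$.

For a fixed pair, (4.11) is an affine system in $g\in\mathcal G$. The vectors $t$ supported on $A_+$ and centered at $\bar b$ form a space of dimension $e$. By (4.10), such a vector changes the equation indexed by $a\in A(h)$ by $t(a)\sum_{w\in h}\mu(w)$. The linear part of the system thus has rank at least $e$, and its solution set has dimension at most $\dim\mathcal G-e$.

Hence the triples $(\bar b,d,g)$ of the given type that satisfy (4.11) form a semialgebraic set of dimension at most $\dim\mathcal G-1$. So does their projection onto $\mathcal G$. Every $g$ for which the estimate fails belongs to one of these finitely many projections. □

**Lemma 4.2:**
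*Let $g\in\mathcal G$ and $\bar b\in\Delta$ be arbitrary. There is $C>0$ such that every $b\in\Delta$ that is close enough to $\bar b$ and vanishes on the exits of $\bar b$ belongs to $E(g')$ for some $g'\in\mathcal G$ with $\|g'-g\|\le CR(b)$.*

*Proof*

Such a profile $b$ reaches exactly the same nodes as $\bar b$, and has the same primary sets and exits. There is $\eta>0$, independent of $b$, such that every reached node has probability at least $\eta$, and $b(a)\ge\eta$ for every non-exit action at a primary set.

Put $t(a)=-\gamma_b(a)/\sum_{w\in h}\mathsf p_b(w)$ for non-exit actions $a$ at primary sets $h$, and $t(a)=0$ otherwise. This vector is centered at $b$, and $|t(a)|\le R(b)/\eta^2$ by (4.9). By (4.10), in the game $g^1=g\oplus t$ we have

$$\gamma_b(a)=0\quad\text{for all non-exit actions at primary sets.} \tag{4.12}$$

Moreover, no unilateral deviation from $b$ gains more than $C_1R(b)$ in $g^1$, for a constant $C_1$. Here and below, $R$ refers to the original game.

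Let $g'=g^1\oplus t'$, where $t'=-C_1R(b)/\eta$ on exits and $t'=0$ elsewhere. The payoffs of $b$ are the same in $g'$ and $g^1$. Consider a deviation $b'=(b_i',b_{-i})$ with $b_i'$ pure. Only player $i$ can take an exit under $b'$.

Suppose first that an exit is taken with positive probability. On some play, the first exit is then taken at a node $w$ reached by both $b$ and $b'$. Since $b_i'$ is pure, $\mathsf p_{b'}(w)\ge\mathsf p_b(w)\ge\eta$. The expected penalty is at least $C_1R(b)$, so the deviation is not profitable in $g'$.

Suppose now that no exit is taken. Then $b'$ reaches only nodes reached by $b$, and incurs no penalty. By perfect recall, on each primary set $h\in H_i$ the vector $(\mathsf p_{b'}(w))_{w\in h}$ is a multiple of $(\mathsf p_b(w))_{w\in h}$. Thus (4.8) and (4.12) show that the gain is zero.

It follows that $b\in E(g')$, and $\|g'-g\|=O(R(b))$ by construction. □

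*Proof of Theorem 4.1*

The set $\Gamma=\{(g,b)\in\mathcal G\times\Delta\mid b\in E(g)\}$ is closed and semialgebraic. Take $g$ for which the conclusions of Proposition 3.1(b) and Lemma 4.1 both hold.

Let $\bar b\in E(g)$, and let $b$ be close to $\bar b$. Obtain $\widetilde b$ from $b$ by setting the probabilities of the exits of $\bar b$ to zero and renormalizing at each information set. By Lemma 4.1,

$$\|\widetilde b-b\|=O(R(b)),\qquad\text{and hence}\qquad R(\widetilde b)=O(R(b)).$$

Lemma 4.2 provides $g'\in\mathcal G$ with $\widetilde b\in E(g')$ and $\|g'-g\|=O(R(b))$. Since $\widetilde b$ is close to $\bar b\in E(g)$, estimate (3.5) gives $\operatorname{dist}(\widetilde b,E(g))=O(R(b))$.

This proves (4.7) near each equilibrium. Finitely many such open neighborhoods cover $E(g)$. On the rest of the compact set $\Delta$, the function $R$ is bounded away from zero. □

## 5. THE EXTENSIVE-FORM CASE: CONVERGENCE AND LIMITATIONS

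To obtain an equation of size linear in the tree, we use the dual variables of the sequence form [22].

Let $a$ be an action of player $i$, or the symbol $o_i$ meaning that this player has not yet moved. Let $Z(a)$ be the set of terminal nodes at which the last action of player $i$ is $a$. Let $H(a)\subset H_i$ be the information sets with the same property. For $y\in\mathbb R^H$, put

$$W_a(b,y)=\sum_{z\in Z(a)}\mathsf p_b^{-i}(z)g_i(z)+\sum_{h\in H(a)}y(h),$$

where $\mathsf p_b^{-i}(z)$ is the product of the edge probabilities on the path to $z$, omitting those of player $i$.

With $u=(b,y,s)$ and $P=\Delta\times\mathbb R^H\times\mathbb R^A_+$, let $\Phi(u)=0$ be the smooth system

$$y(h)-W_a(b,y)-s(a)=0,\quad h\in H,\ a\in A(h), \tag{5.13}$$

$$W_{o_i}(b,y)-\pi_i(b)=0,\quad i=1,\dots,N. \tag{5.14}$$

Every profile $b$ has a *canonical lift* in $P$. It is obtained by computing $y(h)=\max_{a\in A(h)}W_a(b,y)$ by backward recursion and defining $s$ by (5.13).

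**Theorem 5.1:**
*In the setting of Theorem 4.1, for generic $g\in\mathcal G$ there are $K\ge1$ and $\varepsilon_0>0$ such that system (5.13)–(5.14) satisfies*

$$\operatorname{dist}(u,U)\le K\|\Phi(u)\|\quad\forall\,u\in P. \tag{5.15}$$

*For every $\varepsilon_0$-equilibrium $b^0$, the LM method started at its canonical lift converges Q-quadratically to some $(b^*,y^*,s^*)\in U$, and (2.4) holds. The profile $b^*$ is a Nash equilibrium, and $\|b^*-b^0\|\le4K^3\sqrt N\,R(b^0)$.*

*Proof*

For an action $a$ of player $i$, let $x_b(a)$ be the product of that player's own probabilities up to and including $a$. For any $y$ and any $b'=(b_i',b_{-i})$, cancellation of the terms involving $y$ gives

$$\pi_i(b')=W_{o_i}(b,y)-\sum_{h\in H_i}\ \sum_{a\in A(h)}x_{b'}(a)\big(y(h)-W_a(b,y)\big). \tag{5.16}$$

Since $s\ge0$ and $0\le x_{b'}\le1$, this implies $R(b)\le C\|\Phi(u)\|$ on $P$, with $C$ depending only on the tree. In particular, solutions give Nash equilibria.

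For the canonical lift, choosing a maximizing action at each $h$ in (5.16) shows that $W_{o_i}$ is the best-reply payoff of player $i$. Its residual is therefore at most $\sqrt N R(b)$. In particular, every equilibrium lifts to a solution.

Given $u=(b,y,s)\in P$, Theorem 4.1 provides $\widehat b\in E(g)$ with $\|\widehat b-b\|\le\kappa C\|\Phi(u)\|$. The mapping $\Phi$ is the sum of a polynomial in $b$ and a linear mapping in $(y,s)$. Hence $\|\Phi(\widehat b,y,s)\|=O(\|\Phi(u)\|)$ uniformly on $P$.

With $\widehat b$ fixed, (5.13)–(5.14) and $s\ge0$ form a solvable linear system whose matrix does not depend on $\widehat b$. Hoffman's bound [14] now gives (5.15).

Finally, $\Phi'$ is Lipschitz-continuous on $P+B(0,1)$. Increase $K$ accordingly and apply Lemma 2.1 with one selection and $\varepsilon_0=1/(8K^7\sqrt N)$. □

The threshold $\varepsilon_0$ is the same for all equilibria of the game. Thus any procedure that drives $R$ to zero eventually supplies a valid starting point, even if its own iterates do not converge. By (5.15), the local results of [2, 17] for $\theta\in(0,2]$ and for inexact subproblems also apply at every solution.

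In view of (5.16), equations (5.14) can be replaced by the complementarity conditions

$$\min\{x_b(a),s(a)\}=0,\quad a\in A. \tag{5.17}$$

This does not change $U$. On bounded subsets of $P$, the residual of (5.14) is at most a constant times that of (5.13), (5.17). So the "min" reformulation also has a local error bound for generic payoffs. Its individual selections need not have one.

**Example 5.1:**
Player 1 chooses Out, which ends the game, or In. After In, players 2 and 3 in turn either stop the game or continue, the latter with probabilities $\alpha$ and $\beta$. If both continue, player 1 chooses Left or Right.

Assume that the payoff of player 1 after Out exceeds all that player's other payoffs, and that the payoffs of player 1 after Left and Right differ. These conditions define an open set of games.

For small $t\ge0$, define $u(t)\in P$ as follows. Player 1 chooses Out with probability one and mixes equally between Left and Right, and $\alpha=\beta=t$. At the root, $y$ equals the payoff of player 1 after Out; elsewhere $y=0$. The slack $s(\mathrm{In})>0$ is defined by (5.13), and all other slacks are zero.

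Then $u(0)$ is a solution. The selection $\Phi^j$ of (5.13), (5.17) that takes $x_b(\mathrm{In})$ for In, and $s(a)$ for every other action, is active there. Only the equations for Left and Right can be violated at $u(t)$, so $\Phi^j(u(t))=O(t^2)$.

On $U_j$, subtracting these two equations gives $\alpha\beta=0$. Hence $\operatorname{dist}(u(t),U_j)\ge t$, and (1.3) fails.

Consequently, no sufficient condition for (1.3), including the piecewise constraint qualifications discussed in [11, 17], can be generic for this reformulation. We do not determine the convergence rate of the piecewise method on it.

The next example concerns the size of $\kappa$. It uses repeated multiplication, as do the examples of [9], but the effect survives payoff perturbations of constant size.

**Example 5.2:**
Let $n\ge3$. For $k=1,\dots,n$, there is an information set $B_k$ with actions Bluff and Pass, and an information set $C_k$ with actions Call and Fold. Player 1 owns $B_k$ for odd $k$, player 2 owns it for even $k$, and player 3 owns all $C_k$. Chance chooses uniformly among $2n$ branches, and any Pass ends the game.

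- In branch $(k,1)$, a move at $B_k$ is followed, after Bluff, by a move at $C_k$. The owner of $B_k$ receives $1/2$ after Pass and $1$ after Fold. Player 3 receives $1$ after Call.
- In branch $(k,2)$, moves at $B_{k-2}$ and $B_{k-1}$ are followed, if neither is Pass, by a move at $C_k$. Moves with nonpositive indices are omitted. Player 3 receives $1/4$ after Fold.

All other payoffs are zero. The tree has $O(n)$ nodes. Each player moves at most once in a play, so recall is perfect and best replies can be chosen separately at each information set.

Now perturb every payoff arbitrarily by at most $0.01$. Let $\xi_k$ and $\zeta_k$ be the probabilities of Bluff and Call, with $\xi_0=\xi_{-1}=1$. After multiplication by $2n$, the gains of Bluff over Pass and of Call over Fold are

$$\tfrac12-\zeta_k+e_k\qquad\text{and}\qquad\alpha_k\xi_k-\beta_k\xi_{k-1}\xi_{k-2},$$

where $|e_k|\le0.06$, $\alpha_k\in[0.98,1.02]$ and $\beta_k\in[0.23,0.27]$.

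Consider any equilibrium, and suppose inductively that $\xi_{k-1}\xi_{k-2}>0$. If $\zeta_k<0.4$, then $\xi_k=1$, which forces $\zeta_k=1$. If $\zeta_k>0.6$, then $\xi_k=0$, which forces $\zeta_k=0$. Thus $\zeta_k\in[0.4,0.6]$, and indifference at $C_k$ gives

$$0<\xi_k\le\xi_{k-1}\xi_{k-2}/2.$$

Hence $\xi_k\le2^{-F_k}$, where $F_k$ is the $k$th Fibonacci number.

Change an equilibrium by setting $\xi_n=0$ and $\zeta_n=1$. The choice at $B_n$ is optimal. A gain can arise only at $C_n$, $B_{n-1}$ or $B_{n-2}$, and each such gain is at most $\xi_{n-2}$. The new profile therefore has $R\le2^{-F_{n-2}}$, while its distance to every equilibrium is at least $0.4$.

So any constant in (4.7) satisfies $\kappa\ge0.4\cdot2^{F_{n-2}}$, throughout a cube of payoffs whose side does not depend on $n$.

## 6. APPLICATION TO GAMES WITH SHARED CONSTRAINTS

Let $x=(x^1,\dots,x^N)\in\mathbb R^n$, and let player $i$ choose $x^i$ to solve

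$$\text{minimize}\quad f_i(x)-\langle\alpha^i,x^i\rangle\quad\text{subject to}\quad c_j(x)\le\beta_j,\quad j\in I_i.$$

The sets $I_i\subset\{1,\dots,m\}$ may overlap arbitrarily. A shared constraint has a single right-hand side $\beta_j$, so it remains shared when $g=(\alpha,\beta)$ is perturbed. We assume neither convexity nor a constraint qualification, and our statements concern KKT points.

Let $\mathcal I=\{(i,j)\mid j\in I_i\}$, $u=(x,\lambda,z)$ and $P=\mathbb R^n\times\mathbb R_+^{\mathcal I}\times\mathbb R^m_+\subset\mathbb R^p$. Put

$$\Theta(u)=\Big(\Big(\nabla_{x^i}f_i(x)+\sum_{j\in I_i}\lambda_{ij}\nabla_{x^i}c_j(x)\Big)_{i=1}^N,\ c(x)+z\Big).$$

The KKT conditions take the form (1.1) with

$$\Phi(u)=\big(\Theta(u)-g,\ (\min\{\lambda_{ij},z_j\})_{(i,j)\in\mathcal I}\big). \tag{6.18}$$

For $J\subset\mathcal I$, the selection $\Phi^J$ replaces the minimum by $\lambda_{ij}$ for $(i,j)\in J$, and by $z_j$ otherwise. On $P$ we have $\|\Phi\|\le\|\Phi^J\|$, and hence $U_J\subset U$.

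**Theorem 6.1:**
*Let all $f_i$ and $c_j$ be polynomials of degree at most $d\ge1$, and let $\Phi$ be given by (6.18).*

*(a) Let $\rho\ge2$ bound the absolute values of their coefficients. Let the components of $g$ be independent with densities at most $\phi\ge1$, and let $\delta\in(0,1)$. Put*

$$K=\rho^{(p+d)^C}\phi/\delta,$$

*where $C$ is a sufficiently large absolute constant. With probability at least $1-\delta$, the following holds simultaneously for all $u^0\in P$ with $\|u^0\|\le\rho$ and $\|\Phi(u^0)\|\le1/(8K^7)$: the piecewise LM method, with any choice of active selections, converges Q-quadratically to a KKT point, and (2.4) holds.*

*(b) For generic $g$, condition (1.3) holds at every $\bar u\in U$ for every active selection. Thus, for each $\theta\in(0,2]$, the method with $\sigma(u)=\|\Phi(u)\|^\theta$ converges with Q-order $\min\{\theta+1,2\}$ when started in $P$ close enough to any KKT point.*

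*Proof*

Let $T=[-2\rho,2\rho]^p$. On $T$, both $\Theta$ and $\Theta'$ are Lipschitz-continuous with a constant $\Lambda=\rho^{(p+d)^{O(1)}}$.

Let $P_J$ be the face of $P$ on which the variables selected by $J$ vanish, and put

$$\Gamma_J=\{(g',u')\mid u'\in P_J\cap T,\ \Theta(u')=g'\}.$$

Rescale $T$ to the unit cube and apply Proposition 3.1(a) to each $\Gamma_J$, with failure probability $2^{-|\mathcal I|}\delta$. With probability at least $1-\delta$, we obtain for all $J$

$$\min\{1,\operatorname{dist}(u',U_J)/(4\rho)\}\le L\|g'-g\|\quad\forall\,(g',u')\in\Gamma_J, \tag{6.19}$$

where $L=2^{(p+d)^{O(1)}}\phi/\delta$. Choose $C$ so that $K\ge1+4\rho L(1+\Lambda)$.

Let $u\in P\cap T$ satisfy $\varepsilon=\|\Phi^J(u)\|\le1/K$. Set the selected variables to zero to obtain $u'\in P_J\cap T$, and put $g'=\Theta(u')$. Then

$$\|u'-u\|\le\varepsilon,\qquad\|g'-g\|\le(1+\Lambda)\varepsilon.$$

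The right-hand side of (6.19) is less than one. Therefore $U_J$ is nonempty, and

$$\operatorname{dist}(u,U_J)\le\big(1+4\rho L(1+\Lambda)\big)\varepsilon\le K\|\Phi^J(u)\|. \tag{6.20}$$

Since $B(u^0,1)\subset T$, Lemma 2.1 gives (a).

For (b), take $g$ uniformly distributed on a unit cube and let $\delta\to0$. Taking countable unions over cubes and large integers $\rho$, we see from (6.20) that the set of $g$ for which (1.3) fails at some solution has measure zero. This set is semialgebraic, so (1.3) holds generically. The convergence assertion follows from [17, Theorem 3.1], as stated in Section 1. □

The accuracy required in (a) is $(p+d)^{O(1)}\log\rho+O(\log(\phi/\delta))$ bits. It does not involve the distance to a particular solution or the size of the smallest positive multiplier.

Finally, for this class the minima in (6.18) cannot be replaced by products without losing the generic error bound. Take two scalar players with $f_i(x)=(x^i)^2/2$, the shared constraint $x^1+x^2\le\beta_1$, and the additional constraint $x^1\le\beta_2$ for player 1. Let $(\alpha,\beta)$ be near $(1,1,1,1/2)$.

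For small $t\ge0$, set $z=(0,t)$ and $\lambda_{12}=t$, and determine the other variables from $\Theta(u)=g$. These points belong to $P$, and $t=0$ gives a solution. Their product residual is $t^2$, whereas their distance to $U$ is at least $t$. The situation is thus the reverse of that in Section 5, where the smooth reformulation has the generic error bound and the selections of the piecewise one do not.
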